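# A Short Stability Proof for Hierarchical Model Predictive Control with an Inner Loop Reference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Vermillion, Menezes, Kolmanovsky (2013) for two-layer model predictive control (MPC) of a linear actuator/plant cascade. The proof covers exact and inexact reference model matching under the original hypotheses, with arbitrary stage costs and the same region of attraction. One estimate on successive predictions gives both persistent feasibility and convergence, and local stability follows by scaling the terminal set. Two details of the original design are corrected. The decay times of the two rate-like constraints are chosen jointly, and the outer loop is barred from plans that make the inner problem infeasible. An example shows that the original statement can fail without this restriction. Under exact matching, suitably small terminal sets make the restriction unnecessary.

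## 1 Introduction

This paper concerns a plant that is driven by a saturating actuator and controlled in two layers. The outer loop requests a value of the actuator output, the *virtual control input*, and the inner loop selects the real input.

Many stability guarantees for such hierarchies use a faster update rate in the inner loop, including those of Scattolini, Colaneri (2007), Picasso et al. (2010), and Farina et al. (2017). Vermillion, Menezes, Kolmanovsky (2013), hereafter VMK, run both loops at one rate and make the actuator follow a reference model. Their controller uses $\lambda$-contractive terminal sets, together with rate-like constraints that limit the revision of each plan. Related constraints appear in distributed MPC (Dunbar, Murray (2006); Wiltz et al. (2022)). The main result of VMK, their Theorem 11, states that the origin is asymptotically stable and attracts every initially feasible state. Its proof, the only one known to us, passes through ten propositions.

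We keep VMK's idea of absorbing prediction errors in the gap between a terminal set and its contracted copy. We also use several standard devices:

- dual-mode control (Michalska, Mayne (1993)) and shifted candidate plans (Mayne et al. (2000));
- scaling of contractive sets (Blanchini (1999));
- products of Lyapunov sublevel sets (Jiang et al. (1996)).

The proof is simpler than that of VMK in three respects:

- **No small gain theorem.** Contractivity already implies local stability. Input-to-state stability is not used, and VMK's $l_2$ gain hypothesis is dropped.
- **No coupled equations for the terminal sets.** We fix their shape first and meet the saturation limits by one rescaling.
- **One perturbation estimate.** We compare two consecutive predictions of the state at a fixed time. One such comparison gives feasibility, and a sum of $N$ gives convergence. This replaces VMK's Propositions 5–8 and the separate trajectory estimates in their Proposition 10.

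No result of VMK is assumed. Two corrections to their design are made. Section 3.3 specifies the plans from which the outer loop may choose, because an unrestricted choice can make the inner problem infeasible. Section 5 replaces their two separate decay time formulas by a joint condition. Neither correction changes the set of initially feasible states.

## 2 Problem Statement

We write $x^+$ for the value of $x$ at the next step, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The plant state $x_1$ and actuator state $x_2$ obey

$$x_1^+=A_1x_1+B_1Cx_2,\qquad x_2^+=A_2x_2+B_2u,\qquad u\in U. \tag{1}$$

All assumptions are those of VMK, renumbered.

- *Assumption 1:* $(A_1,B_1)$ is stabilizable.
- *Assumption 2:* $(A_2,B_2)$ is controllable and in the block controllable canonical form of Luenberger (1967).
- *Assumption 3:* $U$ contains a neighborhood of $0$.

In this canonical form, the nonzero rows of $B_2$ are the last rows of the blocks, and they are linearly independent. The other rows of $A_2$ are determined by the block sizes.

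## 3 Control Design Formulation

### 3.1 Reference Model and Assumptions

The outer loop command $w$ drives the reference model

$$x_f^+=A_fx_f+B_fw, \tag{2}$$

whose transfer matrix $H(\mu)=C(\mu I-A_f)^{-1}B_f$ is square.

- *Assumption 4:* $A_f$ is Schur, that is, its eigenvalues have modulus less than one.
- *Assumption 5:* $H(\mu)$ is nonsingular at every eigenvalue $\mu$ of $A_1$ with $|\mu|\ge1$.

Set $\xi=(x_1,x_f)$, $e=x_2-x_f$, $\tilde v=Ce$, and $z=(\xi,e)$. In VMK, $\xi$, $e$, and $w$ are written $x_1^{aug}$, $\tilde x$, and $v_{des}$. Then

$$\xi^+=A\xi+Bw+E\tilde v,\qquad 
A=\begin{bmatrix}A_1&B_1C\\0&A_f\end{bmatrix},\quad 
B=\begin{bmatrix}0\\B_f\end{bmatrix},\quad 
E=\begin{bmatrix}B_1\\0\end{bmatrix}. \tag{3}$$

The outer and inner terminal control laws

$$w=-K_1\xi,\qquad u=K_{21}w-K_{22}x_2 \tag{4}$$

give a linear closed loop $z^+=\Phi z$. We assume one of VMK's two matching hypotheses.

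*Exact matching.* $A_f$ has the same block canonical form as $A_2$, and $B_f$ vanishes in every row in which $B_2$ does.

*Inexact matching.* There are gains in (4), positive definite forms $V_1=\xi^TQ\xi$ and $V_2=e^TPe$, and constants $\alpha_1,\alpha_2>0$ and $\gamma_1,\gamma_{21},\gamma_{22}\ge0$ such that, under (4),

$$\begin{aligned}
V_1(\xi^+)&\le(1-\alpha_1)V_1(\xi)+\gamma_1\|\tilde v\|^2,\\
V_2(e^+)&\le(1-\alpha_2)V_2(e)+\gamma_{21}\|w\|^2+\gamma_{22}\|x_f\|^2.
\end{aligned} \tag{5}$$

Each inequality is strict unless its left side is zero. In addition,

$$\kappa_1\kappa_2\le\alpha_1\alpha_2,\qquad\text{where}\quad
\kappa_1=\frac{\gamma_1\|C\|^2}{\lambda_{\min}(P)},\quad
\kappa_2=\frac{\gamma_{21}\|K_1\|^2+\gamma_{22}}{\lambda_{\min}(Q)}. \tag{6}$$

These are inequalities (20), (21), and (42) of VMK.

### 3.2 Model Predictive Control Framework

The controller uses a terminal set $G=G_1\times G_2$ that satisfies the following design condition.

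**(D1)** $G_1$ and $G_2$ are bounded convex neighborhoods of the origin. For some $\lambda_1,\lambda_2\in[0,1)$ and all $z\in G$, the laws (4) give $u\in U$ and $\Phi z\in\lambda_1G_1\times\lambda_2G_2$.

The other parameters are a horizon $N\ge1$, a factor $\beta\in(0,1)$, positive numbers $\epsilon,\delta_w,\delta_u$, and positive integers $N_1^*,N_2^*$. The rate-like bounds at step $k$ are

$$a_k=\delta_w\beta^{\min(k,N_1^*)},\qquad b_k=\delta_u\beta^{\min(k,N_2^*)}.$$

If $z(k)\in G$, the controller applies (4). By (D1), it then does so at every later step. Otherwise MPC is active, and two plans are computed in turn. The index $(t|k)$ marks a value for time $t$ computed at step $k$.

*Outer loop.* A plan $w(t|k)$, $k\le t<k+N$, is selected from a set $\mathbf V_{des}$. The prediction $\xi(t|k)$ solves (3) from $\xi(k)$, using the previous forecast $\tilde v(t|k-1)$. The constraints are

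$$\begin{gathered}
\xi(k+N-1|k)\in G_1,\qquad \xi(k+N|k)\in\lambda_1G_1,\\
\|w(t|k)-w(t|k-1)\|\le a_k\quad(k\le t\le k+N-2).
\end{gathered} \tag{7}$$

*Inner loop.* A plan $u(t|k)$, $k\le t<k+N$, determines $x_2(t|k)$ from $x_2(k)$ through (1). This gives $e(t|k)=x_2(t|k)-x_f(t|k)$ and $\tilde v(t|k)=Ce(t|k)$ for $k\le t\le k+N$. The constraints are

$$\begin{gathered}
u(t|k)\in U\quad(k\le t<k+N),\qquad e(k+N|k)\in\lambda_2G_2,\\
\|u(t|k)-u(t|k-1)\|\le b_k\quad(k\le t\le k+N-2).
\end{gathered} \tag{8}$$

The two plans minimize sums of arbitrary stage costs $g_1(\xi,w)$ and $g_2(e,u)$ over the horizon, and $w(k|k)$ and $u(k|k)$ are applied. Like VMK, we take a feasible problem to have a minimizer. Optimality is never used, so any other rule for selecting feasible plans will also do.

The change in the forecast at step $k$ is

$$\epsilon_k=\max_{k\le t<k+N}\|\tilde v(t|k)-\tilde v(t|k-1)\|.$$

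At $k=0$ the rate-like constraints are absent, and $\tilde v(t|-1)$ is an initial guess. Following VMK's initial feasibility assumption, $X$ denotes the set of initial states for which the guess and the plans can be chosen to satisfy (7), (8), and $\epsilon_0\le\epsilon$. The controller is started with such a choice. We also count the states of $G$, which need no plans, as part of $X$.

### 3.3 The Set of Outer Loop Plans

VMK describe $\mathbf V_{des}$ only as the set of feasible plans. Their argument for inner loop feasibility relies on the outer plan ending with the *terminal move*

$$w(k+N-1|k)=-K_1\xi(k+N-1|k). \tag{9}$$

A minimizer subject only to (7) need not end this way, and the controller can then halt.

**Example.** Take scalar systems with $A_1=A_2=A_f=0$, $B_1=B_2=B_f=C=1$, and $U=[-1,1]$. The gains $K_1=0$, $K_{21}=1$, $K_{22}=0$ give exact matching, with $\xi^+=(x_f+e,0)$ and $e^+=0$. Condition (D1) holds for

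$$G_1=\{x_1^2+4x_f^2<100\},\qquad G_2=[-1,1],\qquad\lambda_1=0.8,\qquad\lambda_2=0.5.$$

VMK's construction yields these sets with, in their notation, $\alpha_1=0.4$, $\bar\gamma_1=3$, and $\epsilon_1=0.03$.

Let $N=2$, $g_1=(w+x_f-2)^2$, and $g_2=u^2$. Start from $x_1=11$, $x_f=x_2=0$, with the guess $(0,-2)$. At step $0$, the unique zero-cost plans $w=(2,0)$ and $u=(0,0)$ are feasible and reproduce the guess, so $z(0)\in X$. Since $e(1)=-2$, MPC is active at step $1$. The unique zero-cost outer plan is now $w=(0,2)$, and it satisfies (7). However, $e(3|1)=u(2|1)-2\le-1$ for every input in $U$. Thus (8) is infeasible, whatever the rate-like bounds.

We therefore prove the theorem for each of the following choices of $\mathbf V_{des}$ at steps $k\ge1$.

- **(V1)** All plans, when matching is exact and the terminal design is that of Proposition 1 below.
- **(V2)** All plans for which (8) is feasible.
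- **(V3)** All plans that satisfy (9).

Choices (V2) and (V3) apply to every design satisfying (D1), including both designs of VMK. Choice (V2) discards only plans that would halt the controller, so it retains every non-halting trajectory of the unrestricted controller. Choice (V3) is a linear equality that the outer loop can impose on its own.

## 4 Deriving Terminal Control Laws and Terminal Constraint Sets

We first show that (D1) can be met.

**Proposition 1** (Terminal design). *Under Assumptions 1–5 and either matching hypothesis, there are gains and sets satisfying (D1). Under exact matching, they can be chosen with the following further property. If $z\in G$, and $w$ is any command for which $x_f^+$ is the $x_f$-component of a point of $G_1$, then the inner law in (4) gives $u\in U$ and $e^+\in\lambda_2G_2$.*

**Proof.** It suffices to find closed ellipsoids $G_1,G_2$, centered at the origin, with $\Phi G\subset\operatorname{int}G$. Compactness then supplies $\lambda_1,\lambda_2<1$. Scaling both sets by the same small factor preserves the contraction and gives $u\in U$, by linearity and Assumption 3.

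*Inexact matching.* By (6), there are $c_1,c_2>0$ with $\kappa_1c_2\le\alpha_1c_1$ and $\kappa_2c_1\le\alpha_2c_2$. Let $G_i=\{V_i\le c_i\}$. Setting $e=0$ or $\xi=0$ in (5) shows that $\alpha_1,\alpha_2\le1$. On $G$, the right sides of (5) are therefore at most

$$(1-\alpha_1)c_1+\kappa_1c_2\le c_1,\qquad (1-\alpha_2)c_2+\kappa_2c_1\le c_2.$$

Strictness in (5) gives $\Phi G\subset\operatorname{int}G$.

*Exact matching.* The range of $B_2$ consists of all vectors supported on its nonzero rows, so it contains the columns of $B_f$ and $A_2-A_f$. With $\dagger$ denoting the pseudoinverse, take $K_{21}=B_2^\dagger B_f$ and $K_{22}=B_2^\dagger(A_2-A_f)$. Then $e^+=A_fe$ for every $w$.

By the Hautus test (Hautus (1970)), $(A,B)$ is stabilizable if and only if $yA=\mu y$, $yB=0$, and $|\mu|\ge1$ force $y=0$. For such a row vector $y=(y_1,y_f)$,

$$y_1A_1=\mu y_1,\qquad y_f=y_1B_1C(\mu I-A_f)^{-1},\qquad y_1B_1H(\mu)=0.$$

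If $y_1\ne0$, Assumption 5 gives $y_1B_1=0$, contrary to Assumption 1. Hence $y=0$, and some $K_1$ makes $A-BK_1$ Schur.

Take Lyapunov ellipsoids $G_1$ for $A-BK_1$ and $G_2$ for $A_f$, so that each matrix maps its ellipsoid into the interior. Shrink $G_2$ until $(A-BK_1)G_1+ECG_2\subset\operatorname{int}G_1$. Then $\Phi G\subset\operatorname{int}G$.

For the further property, $e^+=A_fe$ does not depend on $w$, so it lies in $\lambda_2G_2$. The input $u=B_2^\dagger(x_f^+-A_fx_f)-K_{22}x_2$ tends to zero uniformly with the scale of $G$, so it lies in $U$ at a small enough scale. $\Box$

## 5 Deriving Rate-Like Constraints

For a linear system $x^+=Fx+Lr$, put $s(F,L)=\sum_{j=0}^{N-1}\|F^jL\|$. By superposition, changing each input by at most $\rho$ changes each of the next $N$ states by at most $s(F,L)\rho$. We need four such constants:

$$s_f=s(A_f,B_f),\qquad s_u=s(A_2,B_2),\qquad s_w=s(A,B),\qquad s_v=s(A,E).$$

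**Proposition 2** (Drift of predictions). *Let MPC be active at step $k\ge1$. Consider any outer and inner plans at step $k$ that differ from the previous plans, at their common times, by at most $a$ and $b$, respectively. Then, for $k\le t<k+N$,*

$$\|e(t|k)-e(t|k-1)\|\le s_fa+s_ub, \tag{10}$$

$$\|\xi(t|k)-\xi(t|k-1)\|\le s_wa+s_v\epsilon_{k-1}. \tag{11}$$

**Proof.** The actual transition from time $k-1$ to time $k$ uses $w(k-1|k-1)$, $u(k-1|k-1)$, and $\tilde v(k-1|k-1)$. Prepend it to the new predictions. The old and new predictions then start from the same state at time $k-1$ and reach time $t$ in at most $N$ steps.

Their inputs $w$ and $u$ differ by at most $a$ and $b$. Since $e=x_2-x_f$, this gives (10). In (3), the new prediction uses $\tilde v(\cdot|k-1)$ and the old one uses $\tilde v(\cdot|k-2)$. These differ by at most $\epsilon_{k-1}$, which gives (11). $\Box$

Choose margins $\Delta_i>0$ such that moving a point of $\lambda_iG_i$ by at most $\Delta_i$ leaves it in $G_i$. By convexity, $1-\lambda_i$ times the radius of a closed ball about $0$ in $G_i$ is one such margin. Put

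$$d_k=s_fa_k+s_ub_k,\qquad N^*=\max(N_1^*,N_2^*).$$

The remaining design conditions are:

**(D2)** $\quad s_v\epsilon\le\Delta_1,\qquad s_f\delta_w\le\Delta_2,\qquad\|C\|d_0\le\epsilon.$

**(D3)** $\quad N\,(s_wa_{N^*}+s_v\|C\|d_{N^*})\le\Delta_1,\qquad Nd_{N^*}\le\Delta_2.$

Both can always be met: take $\epsilon$ small, then $\delta_w$ and $\delta_u$ small, and then $N_1^*$ and $N_2^*$ large.

The bounds prescribed in VMK's Propositions 5–8 satisfy (D2). Condition (D3) replaces their formulas for $N_1^*$ and $N_2^*$. Those formulas are derived as if both rate-like bounds kept decaying as $\beta^k$, whereas each stops at its own threshold.

Along any trajectory from $X$, (10) and (D2) give the following bounds at every completed MPC step:

$$\epsilon_0\le\epsilon,\qquad\epsilon_k\le\|C\|d_k\le\epsilon\quad(k\ge1). \tag{12}$$

## 6 Persistent Feasibility, Convergence, and Stability

Throughout this section, the design satisfies (D1)–(D3).

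### 6.1 Persistent Feasibility

**Proposition 3** (Persistent feasibility). *Let $z(0)\in X$, and let $\mathbf V_{des}$ be any of (V1)–(V3). Then both optimizations are feasible whenever MPC is active.*

**Proof.** Step $0$ is feasible by the definition of $X$. Suppose that MPC is active at step $k\ge1$ and that all earlier steps were feasible. Put $t=k+N-1$. The terminal constraints of step $k-1$ give

$$\xi(t|k-1)\in\lambda_1G_1,\qquad e(t|k-1)\in\lambda_2G_2\subset G_2.$$

*Outer loop.* Keep the unused part of the previous outer plan. By (11) with $a=0$, (12), and (D2), the prediction of $\xi$ at time $t$ moves by at most $s_v\epsilon\le\Delta_1$. Thus $\xi(t|k)\in G_1$. Append the terminal move (9). Condition (D1), at the point $(\xi(t|k),e(t|k-1))$, gives $\xi(t+1|k)\in\lambda_1G_1$. This plan satisfies (7) and (9).

*Inner loop.* Take any outer plan satisfying (7), and keep the unused part of the previous inner plan. By (10) with $b=0$ and (D2), the prediction of $e$ at time $t$ moves by at most $s_f\delta_w\le\Delta_2$. Thus $(\xi(t|k),e(t|k))\in G$. Append the input given by the inner law in (4). If the outer plan satisfies (9), then (D1) gives $u(t|k)\in U$ and $e(t+1|k)\in\lambda_2G_2$, so (8) holds. In case (V1), Proposition 1 gives the same conclusion without (9), because $\xi(t+1|k)\in G_1$.

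In each of the three cases, therefore, $\mathbf V_{des}$ contains the outer plan constructed above, and every member of $\mathbf V_{des}$ satisfying (7) leaves (8) feasible. $\Box$

### 6.2 Convergence

**Proposition 4** (Convergence to $G$). *For any choice of $\mathbf V_{des}$, every trajectory from $X$ on which the controller does not halt satisfies $z(N^*+N)\in G$.*

**Proof.** Put $T=N^*+N$, and suppose that $z(T)\notin G$. Since $G$ is invariant, MPC is active at all steps $k\le T$. The prediction for time $T$ made at step $T$ is the actual state. Sum (10) and (11), with $t=T$, over $k=N^*+1,\dots,T$. Since $a_k$ and $d_k$ are nonincreasing, (12) and (D3) give

$$\begin{aligned}
\|\xi(T)-\xi(T|N^*)\|&\le N\,(s_wa_{N^*}+s_v\|C\|d_{N^*})\le\Delta_1,\\
\|e(T)-e(T|N^*)\|&\le Nd_{N^*}\le\Delta_2.
\end{aligned}$$

The terminal constraints of step $N^*$ give $\xi(T|N^*)\in\lambda_1G_1$ and $e(T|N^*)\in\lambda_2G_2$. Hence $z(T)\in G$, a contradiction. $\Box$

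### 6.3 Overall Stability

**Theorem 5** (Asymptotic stability). *Under Assumptions 1–5 and either matching hypothesis, designs satisfying (D1)–(D3) exist for every $N\ge1$ and $\beta\in(0,1)$.*

*Take any design satisfying (D1)–(D3), any stage costs, and any applicable choice among (V1)–(V3). Then the origin $z=0$ is asymptotically stable with region of attraction $X$. Every trajectory from $X$ is defined for all $k$, satisfies $u(k)\in U$, enters $G$ by step $N^*+N$, and then converges to zero exponentially.*

*If instead $\mathbf V_{des}$ is unrestricted, the origin is still stable, and the same conclusions hold for every trajectory from $X$ on which the controller does not halt.*

**Proof.** The designs were constructed in Proposition 1 and Section 5. Put $\lambda=\max(\lambda_1,\lambda_2)<1$. By (D1), $\Phi G\subset\lambda G$, so linearity gives $\Phi^jG\subset\lambda^jG$. The set $G$ lies between two closed balls about the origin, of radii $0<r\le R$, and therefore $\|\Phi^j\|\le(R/r)\lambda^j$. A trajectory that enters $G$ remains there and follows $\Phi$. Thus

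$$z(k)\in G\quad\Longrightarrow\quad\|z(k+j)\|\le\frac Rr\,\lambda^j\,\|z(k)\|\qquad(j\ge1).$$

Since $G$ is a neighborhood of the origin, this proves stability, as well as convergence from $G$. Proposition 4 brings every non-halting trajectory from $X$ into $G$, and Proposition 3 rules out halting under (V1)–(V3). The saturation limits hold by (8) outside $G$ and by (D1) inside it. $\Box$

## 7 Conclusions

The stability of the VMK controller follows from a contractive terminal set and one bound on the drift of successive predictions. Under exact matching, the outer optimization needs no added restriction if the terminal sets are chosen as in Proposition 1. For general contractive sets, including those for inexact matching, it suffices to exclude the outer plans that make the inner problem infeasible. The example in Section 3.3 shows that this exclusion cannot be omitted for all such sets. We have not determined whether a different choice of terminal sets can always avoid it under inexact matching.
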